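# The Approximation Threshold of Stationary Risk-Averse Control for Mixing Systems with Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a stationary controller can be designed for the exponential utility of a discounted cost, when the system mixes and the horizon is long. The learning algorithms of Han, Mazouchi, Nageshrao and Modares address this problem through a log-expected-exponential (LEE) Bellman equation, whose greedy policy need not be optimal under discounting. The loss of a policy is measured here against the best stationary policy, for finitely many actions, stage costs in $[0,1]$, and total cost normalized to $[0,1]$. Under a mixing condition, for every risk factor $\alpha>0$ and as the discount factor $\gamma$ tends to one, the following is proved: 1) the worst-case loss of the LEE policy is exactly $1/e$; 2) solving the same equation with risk factor $0.472\alpha$ brings the loss below $0.17364$, and a line search over the risk factor brings it to a constant $\kappa\in(0.17355,0.17364)$; and 3) guaranteeing any loss smaller than $\kappa$ is NP-hard, even for a known finite model with fixed $\alpha$ and fixed $\gamma$ close enough to one. In this regime, unless P = NP, no polynomial-time method improves the guarantee of one retuned LEE equation by as much as $10^{-4}$. Without mixing, the loss of the LEE policy is at most $\gamma^2/(1+\gamma)$, and no smaller bound holds for all $\alpha$.

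## I. Introduction

Exponential utility is a standard way to make a controller sensitive to the spread of its cost as well as to the mean [2]. Han et al. [1] formulate the risk-averse optimal control (RAOC) problem as the search for a stationary feedback law that minimizes the exponential utility of the total discounted cost. They propose a one-shot program, a value iteration (VI) algorithm and a policy iteration algorithm. All three aim at the solution of the LEE Bellman equation, which [1] identifies with the optimal cost. For $\gamma<1$ the two differ. This raises two questions that remain even with unlimited data and exact value functions: how much does the LEE policy lose, and how much of that loss can any efficient algorithm recover?

The cause of the difference is classical. Discounting turns the risk factor at time $t$ into $\alpha\gamma^t$, so optimal policies generally vary with time [3], [4], [5]. For fixed $\alpha$ and $\gamma$, nearly optimal time-varying policies can be computed by a finite backward recursion [6]. That recursion does not solve the stationary problem. The LEE equation instead keeps the risk factor constant, and is the optimality equation of a recursive criterion [7], [8].

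The closest earlier work is that of Thoppe et al. [9], who ask how the greedy policy of this recursion performs for the original objective. They prove that it minimizes an upper bound on the objective and that it can be suboptimal among stationary policies. They also show that the two optimal values differ by $O(1-\gamma)$ for uniformly absorbing finite systems. These results leave the worst-case loss and the best achievable guarantee undetermined. Exact optimization over stationary policies is known to be NP-hard in other settings, such as constrained problems with several discount factors [10] and multidimensional mean-payoff games [11].

This paper gives the following results for finite action sets and bounded stage costs.

1. For mixing systems and $\gamma\to1$, the LEE policy computed with risk factor $a\alpha$, $0<a\le1$, has worst-case loss exactly $\max\{a/e,\ 1-a+a\ln a\}$. The choice $a=1$ of [1] gives $1/e$, and $a=0.472$ gives less than half of that. For $a=1$, a sharp bound without mixing is also obtained.
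2. For mixing systems and $\gamma\to1$, a line search over $a$ has loss at most a constant $\kappa\approx0.1736$.
3. In the same regime, every guarantee below $\kappa$ is NP-hard. The reduction forces any stationary policy to do essentially no better than the guarantee for a single risk factor, unless a given Boolean formula is satisfiable.

The analysis starts from two known vanishing-discount phenomena. The normalized discounted cost tends to an average of long-run costs over the risk factor [12], [13], whereas the normalized LEE value tends to the long-run cost at one risk factor [14]. Lemmas 3 and 4 prove versions of these facts that are uniform over policies. The hardness proof uses Håstad's theorem [15] and the standard clause–variable test. No result of [1] is used.

Section II sets up the problem. Section III computes the loss of the LEE policies, Section IV analyzes the line search, and Section V proves the matching lower bound. A numerical example and conclusions follow in Sections VI and VII.

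*Notation:* $\mathbb E_x^\pi$ is the expectation under policy $\pi$ from state $x$, and $\|\cdot\|$ is the supremum norm. For $b\in(0,1]$, let $\psi(b)=b(1-\ln b)$, and let $\psi(0)=0$. The function $\psi$ increases continuously from $0$ to $1$.

## II. Problem Formulation

The system is $x_{t+1}=f(x_t,u_t,\varepsilon_t)$, with measurable $f$, i.i.d. disturbances, a Borel state space $\mathcal X$ and a finite action set $\mathcal U$. Its transition law is $P(\cdot\mid x,u)$. The stage cost $\ell:\mathcal X\times\mathcal U\to[0,1]$ is measurable, and $\ell_t=\ell(x_t,u_t)$. Let $\Pi$ be the set of stationary policies, possibly randomized. For $\alpha>0$ and $\gamma\in(0,1)$, define

$$
J(x,\pi)=\frac{1-\gamma}{\alpha}\ln\mathbb E_x^\pi\exp\Big(\alpha\sum_{t\ge0}\gamma^t\ell_t\Big)\in[0,1]. \tag{1}
$$

This is the objective of [1] multiplied by $1-\gamma$.

**Problem 1 (RAOC).** Given $x_0$, minimize $J(x_0,\pi)$ over $\pi\in\Pi$.

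The *loss* of $\pi$ at $x$ is $J(x,\pi)-\inf_{\pi'\in\Pi}J(x,\pi')$.

**Remark 1.** The policies of [1] are deterministic. All results below also hold with that convention, since the algorithms return deterministic policies and the good policies in the constructions are deterministic. Costs in $[0,c]$ are covered by replacing $\alpha$ with $c\alpha$ and multiplying losses by $c$. Unbounded costs are not covered.

### A. LEE Bellman equation with a retuned risk factor

For $a\in(0,1]$, let $V_a$ be the bounded solution of

$$
V_a(x)=\min_{u\in\mathcal U}\Big\{\ell(x,u)+\frac1{a\alpha}\ln\int e^{a\alpha\gamma V_a(y)}P(dy\mid x,u)\Big\}. \tag{2}
$$

It exists and is unique because the right side is a $\gamma$-contraction in $\|\cdot\|$. Let $\pi_a$ be any deterministic stationary policy attaining the minimum. The pair $(V_1,\pi_1)$ is the target of [1].

### B. Risk profiles and their properties

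Write $r_t=1-\ell_t$ and $S_n=r_0+\dots+r_{n-1}$. For $z\in[0,1]$, set

$$
H_n^\pi(x,z)=-\frac1\alpha\ln\mathbb E_x^\pi e^{-\alpha zS_n}.
$$

**Assumption 1 (Mixing).** There is $D\ge1$ such that $|H_n^\pi(x,z)-H_n^\pi(y,z)|\le D$ for all $\pi\in\Pi$, $n\ge1$, $x,y\in\mathcal X$ and $z\in[0,1]$.

**Lemma 1.** Assumption 1 holds in each of the following cases, where $m\ge1$.

1. $P(\cdot\mid x,u)\le KP(\cdot\mid y,v)$ for all $x,y,u,v$. Then $D=1+\alpha^{-1}\ln K$.
2. Under every $\pi\in\Pi$, each state is reached from each state within $m$ steps with probability at least $p>0$. Then $D=m+\alpha^{-1}\ln(1/p)$.
3. Under every $\pi\in\Pi$, a fixed state $o$ is reached from each state within $m$ steps almost surely. Then $D=2m$.

Case 2 includes every finite system that is irreducible under all deterministic stationary policies.

*Proof.* See Appendix A. □

**Definition 1.** Let $\mathcal H$ be the set of concave nondecreasing functions $h$ on $[0,1]$ with $0\le h(z)\le z$. For $h\in\mathcal H$, define

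$$
I(h)=\int_0^1\frac{h(z)}z\,dz,\qquad \Phi(h)=\sup_{0<a\le1}(1-\ln a)h(a).
$$

Every $h\in\mathcal H$ is 1-Lipschitz, and $h(z)/z$ is nonincreasing. Also $I(\min\{z,b\})=\psi(b)$. Hence, for $g,h\in\mathcal H$ and $\nu\in(0,1]$,

$$
g\le h+\nu\quad\Longrightarrow\quad I(g)\le I(h)+\psi(\nu), \tag{3}
$$

because in that case $g(z)-h(z)\le\min\{z,\nu\}$.

**Lemma 2.** Under Assumption 1, each $\pi\in\Pi$ has a unique *risk profile* $h^\pi\in\mathcal H$ satisfying

$$
|H_n^\pi(x,z)-nh^\pi(z)|\le D\quad\text{for all }n,x,z. \tag{4}
$$

*Proof.* By the Markov property, $\sup_xH_n^\pi$ is subadditive in $n$ and $\inf_xH_n^\pi$ is superadditive. By Fekete's lemma and Assumption 1, they have a common growth rate $h^\pi(z)$, and $\inf_xH_n^\pi\le nh^\pi\le\sup_xH_n^\pi$. This gives (4). Each $H_n^\pi(x,\cdot)/n$ lies in $\mathcal H$, concavity being Hölder's inequality, so the limit does too. □

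Whenever Assumption 1 is used, take $\gamma>1-1/D$ and put

$$
\xi=\sqrt{D(1-\gamma)},\qquad \eta=\xi\Big(6+\ln\frac1\xi\Big),\qquad T=\Big\lceil\frac1\xi\ln\frac1\xi\Big\rceil. \tag{5}
$$

For fixed $D$, both $\xi$ and $\eta$ vanish as $\gamma\to1$. The next two lemmas show that the objective depends on the whole profile, while (2) optimizes it at one point.

**Lemma 3.** Under Assumption 1, $|1-J(x,\pi)-I(h^\pi)|\le\eta$ for all $x$ and all $\pi\in\Pi$.

*Proof.* See Appendix B. □

**Lemma 4.** Let Assumption 1 hold, fix $x_0$, and set $v_a=a\big(1-(1-\gamma)V_a(x_0)\big)$. Then

$$
h^\pi(a)-3\xi\le v_a\le h^{\pi_a}(a)+3\xi\qquad\text{for all }\pi\in\Pi.
$$

*Proof.* See Appendix C. □

**Lemma 5.** For $h\in\mathcal H$ and $a\in(0,1]$,

$$
0\le I(h)-(1-\ln a)h(a)\le\Delta(a):=\max\Big\{\frac ae,\ 1-a+a\ln a\Big\}. \tag{6}
$$

The left inequality is an equality for $h(z)=y\min\{z/a,1\}$ with $0\le y\le a$. The right one is an equality for $h(z)=\min\{z,b\}$ with some $b\in\{a/e,1\}$.

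*Proof.* Concavity and monotonicity give $h(z)\ge h(a)\min\{z/a,1\}$. Integrating against $dz/z$ proves the claims on the left.

For the right side, write $h(z)=\mathbb E\min\{z,b\}$, where $b\in[0,1]$ is random and $\Pr(b>z)$ is the right derivative of $h$ at $z<1$. By linearity it suffices to consider a fixed $b$. The middle term of (6) is then $b\ln(a/b)$ for $b\le a$, with maximum $a/e$ at $b=a/e$. For $b\ge a$ it is $\psi(b)-\psi(a)$, with maximum $1-\psi(a)$ at $b=1$. □

## III. Worst-Case Loss of the LEE Policy

### A. Systems with prescribed profiles

The lower bounds for mixing systems use the following construction.

**Definition 2.** A *route system* is a finite system made of three kinds of parts.

- The *rest path* consists of $N$ states of cost $0$. It is traversed deterministically and leads to a state $o$.
- A *corridor* of length $n$ with *line* $L(z)=sz+p$, where $s\in[0,1]$ and $p\ge0$, consists of $n$ states of cost $1-s$. From each of them the system advances with probability $e^{-\alpha p}$, and otherwise jumps to the start of the rest path. Advancing from the last state leads to a junction.
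- *Junctions* have cost $1$ and include $o$. They lead to junctions or to starts of corridors. Only at junctions does the action matter.

A *route* is a possible path from $o$ until the first return to $o$ with no jump. Every junction and corridor must lie on a route. Each route must contain at most three junctions, counting $o$ once, and have total corridor length in an interval $[M,M']$.

The line $L_\omega$ of a route $\omega$ is the mean of its corridor lines, weighted by length. A policy $\pi\in\Pi$ defines a distribution $\mu^\pi$ on routes, by multiplying the transition probabilities at the junctions. By Lemma 1, a route system satisfies Assumption 1 with $D=2(M'+3+N)$.

**Lemma 6.** Let $\nu>0$, and suppose that

$$
\nu M\ge3+1/\alpha,\qquad \nu N\ge M'+3+1/\alpha. \tag{7}
$$

Then, for $\pi\in\Pi$, $z\in[0,1]$ and $g\ge0$, the following hold.

1. If $g\le z$ and $\mu^\pi\{L_\omega(z)\ge g\}=1$, then $h^\pi(z)\ge g-\nu$.
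2. If $\mu^\pi\{L_\omega(z)\le g\}\ge e^{-\alpha\nu M}$, then $h^\pi(z)\le g+\nu$.

*Proof.* See Appendix D. □

Thus the profile is approximately the lower envelope of the lines of the routes that the policy uses with non-negligible probability.

### B. Exact loss for mixing systems

**Theorem 1 (Loss for a fixed risk factor).** Let $\alpha>0$ and $a\in(0,1]$.

1. Under Assumption 1, the loss of $\pi_a$ is at most $\Delta(a)+2\eta+6\xi(1-\ln a)$ at every state.
2. For each $\delta>0$, there is a finite two-action system satisfying Assumption 1 on which, for all $\gamma$ close enough to one, the loss of $\pi_a$ is at least $\Delta(a)-\delta$ at every state.

*Proof.* For any $\pi\in\Pi$, Lemmas 4 and 5 give

$$
I(h^{\pi_a})\ge(1-\ln a)\big(h^\pi(a)-6\xi\big)\ge I(h^\pi)-\Delta(a)-6\xi(1-\ln a).
$$

Part 1 follows from Lemma 3.

For part 2, take the extremal $b$ of Lemma 5 and let $y=\min\{a,b\}$. For $\beta\in(0,1)$, define

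$$
g_1(z)=\min\{yz/a,\ y\},\qquad g_2(z)=(1-\beta)\min\{z,b\}.
$$

Then $g_1(a)-g_2(a)=\beta y$ and $I(g_2)-I(g_1)\ge\Delta(a)-\beta$.

Build a route system whose only junction is $o$. Action $i$ leads with equal probabilities into two corridors of length $M$ that end at $o$. Their lines are the two affine pieces of $g_i$. Choose $0<\nu<\beta y/4$, and then $M=M'$ and $N$ satisfying (7) and $e^{-\alpha\nu M}\le1/2$.

By Lemma 6, the profile $h^i$ of action $i$ is uniformly within $\nu$ of $g_i$. Thus $h^1(a)-h^2(a)>\beta y/2$. Once $6\xi\le\beta y/2$, Lemma 4 forces $\pi_a$ to use action 1. By (3) and Lemma 3, its loss is at least $\Delta(a)-\beta-2\psi(\nu)-2\eta$. Taking $\beta$ small and then $\gamma$ close to one finishes the proof. □

**Remark 2.** The policy of [1] has $\Delta(1)=1/e\approx0.368$, and halving the risk factor gives $\Delta(1/2)=1/(2e)$. The first term of $\Delta$ increases with $a$ and the second decreases. At $a=0.472$ they equal $0.173639$ and $0.173634$ to six decimals, so

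$$
\Delta(0.472)<0.17364. \tag{8}
$$

### C. Exact loss without mixing

**Theorem 2 (Loss for general systems).** For every system, every $\alpha>0$ and every $\gamma\in(0,1)$, the loss of $\pi_1$ is at most $\gamma^2/(1+\gamma)$. Conversely, for every $\alpha$, $\gamma$ and $n\ge1$, there is a finite two-action system with a state at which the loss of $\pi_1$ is at least

$$
\frac{\gamma^2}{1+\gamma}-\gamma^{n+1}-\frac{(1-\gamma)\ln(n+1)}\alpha. \tag{9}
$$

*Proof.* See Appendix E. □

Letting $\alpha\to\infty$ and then $n\to\infty$ shows that the upper bound is sharp for each $\gamma$. For fixed $\alpha$, the choice $n=\lceil(1-\gamma)^{-2}\rceil$ shows that the worst-case loss tends to $1/2$ as $\gamma\to1$.

## IV. Line Search over the Risk Factor

The risk factor can also be adapted to the system. The resulting guarantee is the constant

$$
\kappa=\sup_{h\in\mathcal H}\big\{I(h)-\Phi(h)\big\}. \tag{10}
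$$

**Lemma 7.** $0.17355<\kappa<0.17364$.

*Proof.* The upper bound follows from (6) and (8). For the lower bound, take $h(z)=\min\{z,(2z+\ln2)/6\}$, whose corner is at $b=(\ln2)/4$. Integration gives

$$
I(h)=\frac13+\frac{\ln2}6(1-\ln b)>0.651349.
$$

The function $(1-\ln z)h(z)$ increases on $(0,b]$. On $(b,1)$ its derivative is $\big(z\ln(1/z)-\tfrac12\ln2\big)/(3z)$, which is positive exactly on $(1/4,1/2)$. Its maximum is therefore at $b$ or at $1/2$, and

$$
\Phi(h)=\max\{\psi(b),(1+\ln2)^2/6\}<0.477792.
$$

Subtracting gives the claim. □

> **Algorithm 1: LEE line search.**
>
> **Input:** $\alpha$, $\gamma$, $D$ and a state $x_0$, with $\xi$ and $T$ as in (5).
>
> 1. For $j=0,\dots,T$, solve (2) with $a=a_j:=e^{-j\xi}$.
> 2. Let $\hat a$ be a grid point maximizing $a(1-\ln a)\big(1-(1-\gamma)V_a(x_0)\big)$.
> 3. Return $\pi_{\hat a}$.

A grid over risk factors is also used in [6], there to optimize entropic value-at-risk over time-varying policies.

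**Theorem 3 (Line search bound).** Under Assumption 1, for all $x$ and all $\pi\in\Pi$,

$$
J(x,\pi_{\hat a})\le1-\Phi(h^\pi)+8\eta. \tag{11}
$$

In particular, the loss of $\pi_{\hat a}$ is at most $\kappa+9\eta$ at every state.

*Proof.* The score in step 2 is $(1-\ln a)v_a$. Every grid point satisfies $\xi(1-\ln a_j)\le\xi(2+\ln(1/\xi))\le\eta$. Lemmas 4 and 5 therefore give

$$
I(h^{\pi_{\hat a}})\ge(1-\ln\hat a)v_{\hat a}-3\eta\ge\max_j\,(1-\ln a_j)h^\pi(a_j)-6\eta.
$$

If $a\in[a_{j+1},a_j]$, then $(1-\ln a)h^\pi(a)\le(1-\ln a_j)h^\pi(a_j)+\xi$. If $a\le a_T$, then $a\le\xi$ and $(1-\ln a)h^\pi(a)\le\psi(\xi)\le\eta$. So the maximum over $j$ is at least $\Phi(h^\pi)-\eta$, and Lemma 3 yields (11). Finally, Lemma 3 and (10) give $J(x,\pi)\ge1-\Phi(h^\pi)-\kappa-\eta$. □

**Remark 3.** For finite systems and fixed $\alpha,\gamma,D$, Algorithm 1 can be run in polynomial time at an arbitrarily small extra loss. By contraction, finitely many VI steps in finite precision approximate $V_a$ to any fixed accuracy. They also yield a policy whose own LEE value is that close to $V_a$. Inequality (15) in Appendix C holds for every policy, so these errors simply add to those in Lemma 4.

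## V. A Matching Computational Lower Bound

Suppose that some stationary policy has profile $h$, and hence cost about $1-I(h)$. Algorithm 1 then finds a policy of cost at most about $1-\Phi(h)$. This section shows that the latter guarantee cannot be improved in polynomial time for any $h$, unless P = NP.

The following result of Håstad [15] is used. For every $\epsilon>0$, given a CNF formula with exactly three literals per clause, it is NP-hard to distinguish whether it is satisfiable or no assignment satisfies more than a fraction $7/8+\epsilon$ of its clauses. With $\epsilon=1/72$, every assignment in the second case violates at least $1/9$ of the clauses.

**Theorem 4 (Hardness for every profile).** Fix $\alpha>0$, $h\in\mathcal H$ and $\delta>0$. There are $D$ and $\gamma_0<1$ such that the following holds for each fixed $\gamma\in(\gamma_0,1)$. Given a finite three-action system with rational data that satisfies Assumption 1 with constant $D$, it is NP-hard to distinguish between these cases:

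- **(Y)** Some deterministic $\pi\in\Pi$ has $J(x,\pi)\le1-I(h)+\delta$ for all $x$.
- **(N)** Every $\pi\in\Pi$ has $J(x,\pi)\ge1-\Phi(h)-\delta$ for all $x$.

*Proof.*

*Step 1: two corridor types per level.* Choose an integer $k\ge3$ with $\psi(3/k)\le\delta/2$, and put $\nu=1/k$. Choose integers $M$, $M'=2M(k+1)$ and $N$ that satisfy (7) and $e^{-\alpha\nu M}\le1/(36k)$. For each *level* $j=1,\dots,k$, define

$$
a_j=j/k,\qquad y_j=h(a_j),\qquad A_j(z)=y_jz/a_j,\qquad B_j(z)=y_j.
$$

Both lines pass through $(a_j,y_j)$ and map $[0,1]$ into $[0,1]$. The left derivative of $h$ at $a_j$ lies between their slopes. The corresponding supporting line of $h$ is therefore a convex combination of them. That is, for some $\theta_j\in[0,1]$,

$$
\theta_jA_j+(1-\theta_j)B_j\ge h\quad\text{on }[0,1]. \tag{12}
$$

An *A-corridor* of level $j$ has line $A_j$ and length $n_j=M(\lfloor k\theta_j\rfloor+1)$. A *B-corridor* of level $j$ has line $B_j$ and length $M(k+2)-n_j$. Both lengths lie in $[M,M(k+1)]$.

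To make the data rational, raise the slope of the A-corridor and the intercept of the B-corridor by at most $1/k$, keeping the slope at most one. The symbols $A_j,B_j$ continue to denote the original lines.

The weight $n_j/(M(k+2))$ is within $2/k$ of $\theta_j$. So, by (12), a route $\omega$ with one corridor of each type from the same level satisfies

$$
L_\omega\ge h-2/k\quad\text{on }[0,1]. \tag{13}
$$

*Step 2: the system.* Given a formula, create the junction $o$, a junction $(j,C)$ for each level and clause, and a junction $(j,v)$ for each level and variable of the formula. The transitions are as follows.

- From $o$, the system moves to a uniformly random $(j,C)$.
- At $(j,C)$, the action selects a literal of $C$, say on the variable $v$. The system enters a corridor of level $j$ ending at $(j,v)$. It is an A-corridor if the literal is positive and a B-corridor if it is negative.
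- At $(j,v)$, the action selects a truth value, with two of the three actions meaning "false". The system enters a corridor of level $j$ ending at $o$. It is a B-corridor for "true" and an A-corridor for "false".

A route has type AB or BA if the selected value satisfies the selected literal. Otherwise it has type AA or BB.

This is a route system of polynomial size. Its constant $D=2(M'+3+N)$ does not depend on the formula. Choose $\gamma_0\ge1-1/D$ so that $\eta\le\delta/2$ for $\gamma>\gamma_0$.

*Step 3: satisfiable formulas.* At every level, use a satisfying assignment and select a true literal in each clause. Every route used then satisfies (13). Part 1 of Lemma 6, with $g=\max\{h(z)-2/k,0\}$, gives $h^\pi\ge h-3/k$. By (3) and Lemma 3, case (Y) holds.

*Step 4: formulas far from satisfiable.* Suppose that every assignment violates at least $1/9$ of the clauses. Fix any $\pi\in\Pi$ and a level $j$. Assign to each variable $v$ a value that $\pi$ selects at $(j,v)$ with probability at least $1/2$.

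With probability at least $1/(9k)$, a route visits a junction $(j,C)$ whose clause is violated by this assignment. Whichever literal is selected there, it is then falsified with probability at least $1/2$. Hence one of the types AA and BB of level $j$ has $\mu^\pi$-probability at least $1/(36k)$. Part 2 of Lemma 6, together with the rounding in Step 1, shows that for every $j$,

$$
h^\pi\le A_j+2/k\ \text{ on }[0,1]\qquad\text{or}\qquad h^\pi\le B_j+2/k\ \text{ on }[0,1]. \tag{14}
$$

If the first alternative holds for no $j$, then $h^\pi\le y_1+2/k\le3/k$, and so $I(h^\pi)\le\psi(3/k)$. Otherwise let $j$ be the largest level at which it holds. Then

$$
h^\pi\le\min\{A_j,B_j\}+3/k.
$$

For $j=k$ this follows from $A_k\le B_k$. For $j<k$ it follows from the second alternative at level $j+1$, since $y_{j+1}\le y_j+1/k$.

By Lemma 5, $I(\min\{A_j,B_j\})=(1-\ln a_j)h(a_j)\le\Phi(h)$. In all cases, (3) gives $I(h^\pi)\le\Phi(h)+\delta/2$. By Lemma 3, case (N) holds. □

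**Corollary 1 (Approximation threshold).** Fix $\alpha>0$ and $\delta>0$. Consider Problem 1 on finite systems with rational data that satisfy Assumption 1 with constant $D$.

1. For every $D$ and every fixed $\gamma$ close enough to one, a stationary policy with loss at most $\kappa+\delta$ can be computed in polynomial time.
2. For $D$ large enough and every fixed $\gamma$ close enough to one, no polynomial-time algorithm always returns a stationary policy with loss at most $\kappa-\delta$, unless P = NP.

*Proof.* Part 1 is Theorem 3 with Remark 3. For part 2, choose $h$ with $I(h)-\Phi(h)\ge\kappa-\delta/4$, and apply Theorem 4 with tolerance $\delta/4$. In case (Y), such an algorithm returns a policy of cost at most $1-\Phi(h)-\delta/2$. In case (N), every policy costs at least $1-\Phi(h)-\delta/4$. The cost of a given policy can be computed to within $\delta/10$ in polynomial time, by truncating (1) after a constant number of steps and using backward recursion. The two cases could therefore be distinguished. □

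**Remark 4.** Theorem 4 also rules out each constant approximation ratio, for suitable $D$ and all $\gamma$ close enough to one. Take $h(z)=z-t\max\{z-1+t,0\}$ with $0<t\le1/2$. Then $1-I(h)\le t^3$. Since $1-\psi(a)\ge(1-a)^2/2$,

$$
1-\Phi(h)\ge\min_{s\ge0}\big(s^2/2+t\max\{t-s,0\}\big)=t^2/2.
$$

With $\delta=t^3$, the ratio between the optimal costs in (N) and (Y) is at least $1/(4t)-1/2$, which is unbounded as $t\to0$.

## VI. Numerical Results

The error term $\eta$ is informative only when $\gamma$ is very close to one. The following hand calculation shows that retuning can already matter at the values $\alpha=5$ and $\gamma=0.95$ used in [1].

Let $\mathcal X=\{0,\tfrac12,1\}$, $\ell(x,u)=x$ and $x_0=0$. From any state, a safe action leads to $\tfrac12$. A risky action leads to $1$ with probability $0.1$ and to $0$ otherwise. Define the increasing function $\lambda(s)=s^{-1}\ln(0.9+0.1e^s)$, which has the following rounded values.

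| $s$ | 1 | 2 | 3 | 4 | 4.75 | 5 |
|---|---|---|---|---|---|---|
| $\lambda(s)$ | 0.1586 | 0.2470 | 0.3559 | 0.4625 | 0.5310 | 0.5513 |

Here $V_a(x)-x$ is constant, so $\pi_a$ compares $\lambda(4.75a)$ with $1/2$. Thus $\pi_1$ always takes the safe action, and $J(0,\pi_1)=0.475$. The retuned policy always takes the risky action, and

$$
J(0,\pi_{0.472})=\gamma\sum_{t\ge1}(\gamma^{t-1}-\gamma^t)\lambda(5\gamma^t)\le\gamma\int_0^1\lambda(5z)\,dz\le\frac\gamma5\sum_{s=1}^5\lambda(s)<0.34.
$$

Both costs are evaluated with the original risk factor $\alpha=5$.

## VII. Conclusion

For mixing systems with finitely many actions, bounded costs and long horizons, the LEE policy can lose a fraction $1/e$ of the cost range on the stationary RAOC problem. Multiplying its risk factor by $0.472$ removes more than half of this worst-case loss. The resulting guarantee is within $10^{-4}$ of the threshold $\kappa$, which a line search attains and which no polynomial-time algorithm improves unless P = NP. Without mixing, the worst-case loss of the LEE policy rises to $1/2$ as $\gamma\to1$. The best polynomial-time guarantee without mixing, or at a moderate discount factor, is not determined here.

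## Appendix A: Proof of Lemma 1

Fix $\pi$ and $z$, and write $Z_n(x)=\mathbb E_x^\pi e^{-\alpha zS_n}$. In case 1,

$$
Z_{n+1}(x)\le\mathbb E_x^\pi Z_n(x_1)\le K\,\mathbb E_y^\pi Z_n(x_1)\le Ke^\alpha Z_{n+1}(y).
$$

For the other cases, note that $|S_n-(S_{\tau+n}-S_\tau)|\le m$ whenever $\tau\le m$. In case 2, the strong Markov property at the hitting time $\tau$ of $y$ gives $Z_n(x)\ge pe^{-\alpha m}Z_n(y)$. In case 3, the same property at the hitting time of $o$ gives $e^{-\alpha m}\le Z_n(x)/Z_n(o)\le e^{\alpha m}$. Taking logarithms yields the three constants.

For the last claim, let $p_0$ be the smallest positive transition probability. In each state, a randomized policy uses some action with probability at least $1/|\mathcal U|$. These actions form a deterministic policy, whose chain is irreducible. So case 2 holds with $m=|\mathcal X|$ and $p=(p_0/|\mathcal U|)^m$. □

## Appendix B: Proof of Lemma 3

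Let $n=\lceil\sqrt{D/(1-\gamma)}\rceil$ and $q=\gamma^n$. Then

$$
\xi\le n(1-\gamma)\le2\xi,\qquad D/n\le\xi,\qquad1-q\le2\xi,\qquad q^T\le\xi.
$$

Split time into blocks of length $n$. The mean of $\gamma^t$ over block $k\ge0$ is

$$
z_k=\frac{q^k-q^{k+1}}{n(1-\gamma)}\in[q^{k+1},q^k].
$$

Put $Y=\sum_{k<T}z_k(S_{(k+1)n}-S_{kn})$. Within block $k$, $|\gamma^t-z_k|\le q^k-q^{k+1}$. Hence, on every trajectory,

$$
-n\le\sum_{t\ge0}\gamma^tr_t-Y\le n+\frac{q^T}{1-\gamma}.
$$

Conditioning on the starts of the blocks, from the last to the first, and using (4) gives

$$
\Big|-\frac1\alpha\ln\mathbb E_x^\pi e^{-\alpha Y}-n\sum_{k<T}h^\pi(z_k)\Big|\le TD.
$$

Define

$$
\Sigma=n(1-\gamma)\sum_{k<T}h^\pi(z_k)=\sum_{k<T}(q^k-q^{k+1})\frac{h^\pi(z_k)}{z_k}.
$$

Since $1-J=-\frac{1-\gamma}\alpha\ln\mathbb E_x^\pi\exp(-\alpha\sum_t\gamma^tr_t)$, the preceding estimates imply

$$
-2\xi-\xi^2T\le1-J-\Sigma\le3\xi+\xi^2T.
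$$

Moreover, $\Sigma$ is a Riemann sum on $[q^T,1]$, with mesh at most $2\xi$, of the monotone function $h^\pi(z)/z\in[0,1]$. The integral over $[0,q^T]$ lies in $[0,\xi]$. Therefore $-2\xi\le I(h^\pi)-\Sigma\le3\xi$. Subtracting gives $|1-J-I(h^\pi)|\le5\xi+\xi^2T\le\eta$. □

## Appendix C: Proof of Lemma 4

Fix $\pi\in\Pi$, and take $n$ and $q$ as in Appendix B. On bounded measurable functions, define

$$
Fg(x)=-\frac1\alpha\ln\mathbb E_x^\pi e^{-\alpha(ar_0+g(x_1))},\qquad Gg=F(\gamma g).
$$

The map $F$ is monotone and commutes with adding constants, so it is nonexpansive. Also $F^n0=H_n^\pi(\cdot,a)$. The contraction $G$ has a fixed point $W^\pi$ with values in $[0,1/(1-\gamma)]$.

Put $W=a\big(1/(1-\gamma)-V_a\big)$. Equation (2) gives $W\ge GW$, with equality when $\pi=\pi_a$. Hence $W\ge W^\pi$, again with equality for $\pi_a$. Since $v_a=(1-\gamma)W(x_0)$, it suffices to prove

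$$
\|(1-\gamma)W^\pi-h^\pi(a)\|\le3\xi. \tag{15}
$$

As $\|G^k0\|\le k$, nonexpansiveness gives

$$
\|G^{k+1}0-F^{k+1}0\|\le\|G^k0-F^k0\|+(1-\gamma)k.
$$

Together with (4), this yields $\|G^n0-nh^\pi(a)\|\le D+(1-\gamma)n^2/2$.

For a constant $c$, one has $G^nc=G^n0+qc$. Applying monotonicity to $W^\pi=G^nW^\pi$ with $c=\inf W^\pi$ and $c=\sup W^\pi$ gives

$$
\inf G^n0\le(1-q)W^\pi\le\sup G^n0.
$$

Finally, $0\le n(1-\gamma)-(1-q)\le n^2(1-\gamma)^2/2$. Thus

$$
\|n(1-\gamma)W^\pi-nh^\pi(a)\|\le D+(1-\gamma)n^2,
$$

and division by $n$ proves (15). □

## Appendix D: Proof of Lemma 6

Let $\tau\le m:=M'+3+N$ be the return time to $o$. For $c\ge0$, define

$$
\chi(c)=\mathbb E_o^\pi e^{\alpha(c\tau-zS_\tau)}.
$$

If $\chi(c)\le1$ then $h^\pi(z)\ge c$, and if $\chi(c)\ge1$ then $h^\pi(z)\le c$. To see this, let $\tau_k$ be the successive return times. The excursions are i.i.d., so $e^{\alpha(c\tau_k-zS_{\tau_k})}$ is a supermartingale in the first case and a submartingale in the second. Stop it at the first $k$ with $\tau_k\ge n$. Then $k\le n$ and $\tau_k\le n+m$. The stopped variable is within a factor $e^{\alpha m(1+c)}$ of $e^{\alpha(cn-zS_n)}$. Optional stopping, followed by $n\to\infty$, proves both implications.

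Consider a route $\omega$ with $i_\omega\le3$ junctions and total corridor length $n_\omega\ge M$. Traversing it without a jump contributes

$$
\mu^\pi(\omega)\exp\big(\alpha[n_\omega(c-L_\omega(z))+c\,i_\omega]\big) \tag{16}
$$

to $\chi(c)$.

For part 2, take $c=g+\nu$. Summing (16) over the routes with $L_\omega(z)\le g$ gives $\chi(c)\ge e^{-\alpha\nu M}e^{\alpha\nu M}=1$.

For part 1, take $c=g-\nu$, which may be assumed positive since $h^\pi\ge0$. Then $c\le z-\nu\le1$. By (7), the terms (16) sum to at most $e^{\alpha(3-\nu M)}\le1/e$. An excursion with a jump has $S_\tau\ge N$, so

$$
c\tau-zS_\tau\le M'+3-\nu N\le-1/\alpha.
$$

Such excursions contribute at most $1/e$ in total. Hence $\chi(c)\le2/e<1$. □

## Appendix E: Proof of Theorem 2

Write $V=V_1$ and $\rho_{x,u}(g)=\alpha^{-1}\ln\int e^{\alpha g(y)}P(dy\mid x,u)$. For $\pi\in\Pi$, let

$$
U_t^\pi(x)=\frac1\alpha\ln\mathbb E_x^\pi\exp\Big(\alpha\gamma^t\sum_{s\ge0}\gamma^s\ell_s\Big)\ge0,
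$$

so that $J(\cdot,\pi)=(1-\gamma)U_0^\pi$.

*Upper bound.* First, $U_0^{\pi_1}\le V$, which is shown for finite systems in [9]. Indeed, for $u=\pi_1(x)$, Jensen's inequality gives

$$
\gamma^tV(x)\ge\gamma^t\ell(x,u)+\rho_{x,u}(\gamma^{t+1}V),
$$

whereas $U_t^{\pi_1}(x)=\gamma^t\ell(x,u)+\rho_{x,u}(U_{t+1}^{\pi_1})$. So $\sup_x(U_t^{\pi_1}-\gamma^tV)$ is nondecreasing in $t$. It tends to zero, and is therefore nonpositive at $t=0$.

Now fix any $\pi\in\Pi$, and set $c_t=\sup_x(\gamma V-U_t^\pi)$, a bounded sequence. An average over actions is at least the minimum. Hence, for each $x$ and $t$, some action $u$ satisfies

$$
U_t^\pi(x)\ge\gamma^t\ell(x,u)+\rho_{x,u}(U_{t+1}^\pi).
$$

For this action, (2) gives

$$
V(x)\le\ell(x,u)+\rho_{x,u}(U_{t+1}^\pi)+c_{t+1}.
$$

At $t=0$ this yields $V\le U_0^\pi+c_1$. For $t\ge1$, multiply by $\gamma$ and use $\rho_{x,u}(U_{t+1}^\pi)\ge0$ and $\ell\le1$. The result is $c_t\le\gamma-\gamma^t+\gamma c_{t+1}$. Consequently,

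$$
U_0^{\pi_1}-U_0^\pi\le c_1\le\sum_{t\ge1}(\gamma^t-\gamma^{2t-1})=\frac{\gamma^2}{1-\gamma^2}.
$$

Multiplication by $1-\gamma$ gives the upper bound.

*Lower bound.* Let $\sigma=\sum_{t=1}^n(\gamma^t-\gamma^{2t-1})$ and $c=(1-\gamma)\sigma/\gamma\in[0,1]$. The system has a state $0$ of cost $0$, states $1,\dots,n$ of cost $1$, and two absorbing states of costs $0$ and $c$. The action matters only at state $0$.

- Action 1 leads to the absorbing state of cost $c$.
- Action 2 starts a chain that moves from $t-1$ to $t$ with probability $e^{-\alpha\gamma^t}$, for $t=1,\dots,n$. With the remaining probability, and always from state $n$, it moves to the absorbing state of cost $0$.

The LEE value of action 1 at state $0$ is $\sigma$. For action 2, keep only the advancing branch in each expectation of (2). This bounds its value strictly from below by

$$
\sum_{t=1}^n\big(\gamma^t-\gamma^{t-1}\cdot\gamma^t\big)=\sigma.
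$$

Hence $\pi_1$ selects action 1, and

$$
J(0,\pi_1)=(1-\gamma)\sigma\ge\frac{\gamma^2}{1+\gamma}-\gamma^{n+1}.
$$

Under action 2, consider the event that $j\in\{0,\dots,n\}$ is the last chain state visited. Its discounted cost is $\sum_{t=1}^j\gamma^t$, and its probability is at most $\exp(-\alpha\sum_{t=1}^j\gamma^t)$. The expectation in (1) is therefore at most $n+1$. So action 2 costs at most $(1-\gamma)\ln(n+1)/\alpha$, which proves (9). □
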